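# A Drift Approach to Stability in an Energy Harvesting Relay Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source and a relay share a collision channel by random access. Each has Bernoulli packet and energy arrivals and an unlimited battery. Pappas et al. gave an inner and an outer bound on the stability region of this network. We treat both bounds with one drift identity, assuming that at each node the smaller of the harvesting rate and the access probability lies strictly between 0 and 1. Throughout the outer bound the queues are bounded in probability, and they converge in distribution except possibly on one line of arrival rates. Outside its closure, a queue diverges with positive probability from some initial state. The boundary, and convergence on that line, are left open.

## I. Introduction

A node that harvests its energy can transmit only when it holds both a packet and an energy unit. Under random access, the service it receives also depends on the queue and the battery of its competitor. For two nodes with unlimited energy, the stability region was found in [4] and was obtained through dominant systems in [5]. In [3], batteries were added, and inner and outer bounds were given for fixed access probabilities.

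In [1], Pappas, Kountouris, Jeon, Ephremides and Traganitis extended these bounds to network-level cooperation, in which one node relays packets for the other. The journal version [2] uses the same derivation. The outer bound comes from two hypothetical systems with dummy packets, their stationary activity probabilities, and Loynes' theorem. The inner bound comes from a third system in which both nodes are saturated.

The comparison with saturation needs an argument, because a node that has been idle has saved energy and can then interfere more than a saturated node does in steady state. This step is not supplied in [1], [2]. The corresponding proof in [3] assumes that a queue which is not stable eventually stays nonempty.

In this paper, we replace the three systems by one Markov chain and one identity, equation (5). No dummy packets or stationary activity probabilities are needed. The necessary condition then follows from a law of large numbers. The sufficient condition takes more space than in [1], since it includes the missing step, but it covers the whole outer bound. Two sets of arrival rates of measure zero are not fully settled, as explained in Section III.

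Several ideas are borrowed. Our chain rests on the discrete-time Burke property [6], used in the manner of Rogers and Pitman [7]. Following a path until a queue empties is the idea behind the converses in [5] and [3]. Joining linear Lyapunov functions is standard for walks in a quadrant [8], as is the passage from drift to exponential tails [9].

Section II fixes the model and Section III states the results. Section IV contains the proofs, and Section V concludes.

## II. System Model

The model is that of [1]. Throughout, $\{i,j\}=\{S,R\}$. At the start of slot $t$, node $i$ holds $Q_i^t$ packets and $B_i^t$ energy units. If both are positive, it transmits with probability $q_i$ and spends one unit. Simultaneous transmissions fail. At the end of the slot, the node receives a packet with probability $\lambda_i$ and an energy unit with probability $\delta_i$. All random choices are independent.

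When $S$ transmits alone, its packet leaves with probability $a$, and a packet that leaves joins the queue of $R$ with probability $\theta$. When $R$ transmits alone, its packet leaves with probability $b$. In terms of the link success probabilities,
$$a=p_{SD}+(1-p_{SD})p_{SR},\qquad \theta=\frac{(1-p_{SD})p_{SR}}{a},\qquad b=p_{RD}.$$
Put $m_i=\min(\delta_i,q_i)$. We assume $a,b>0$ and $0<m_i<1$. The formulas of [1] divide by $a$, $b$ and $1-m_i$, and a node with $m_i=0$ transmits only finitely often.

The network is *stable* if, from every initial state, each $Q_i^t$ converges in distribution to a finite random variable. It is *substable* if, from every initial state,
$$\lim_{k\to\infty}\limsup_{t\to\infty}\Pr(|Q^t|>k)=0,\qquad |Q|=Q_S+Q_R.$$
Stability implies substability. We write $Q^\infty$ for the Markov chain of the two queues when energy is unlimited.

## III. Main Results

Define the loads and margins
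$$x_S=\frac{\lambda_S}{a},\qquad x_R=\frac{\lambda_R+\theta\lambda_S}{b},$$
$$e_i=m_i(1-m_j)-x_i,\qquad g_i=(1-m_i)e_i+m_ie_j. \tag{1}$$
After clearing denominators, the regions of [1] are
$$\mathcal R_{inner}=\{e_S>0,\ e_R>0\},$$
$$\mathcal R_1=\{g_S>0,\ e_R>0\},\qquad \mathcal R_2=\{g_R>0,\ e_S>0\}.$$
The outer bound is $\mathcal R=\mathcal R_1\cup\mathcal R_2$, and it contains $\mathcal R_{inner}$. Its closure $\overline{\mathcal R}$ is obtained by making the inequalities weak.

**Proposition III.1.** *If $(\lambda_S,\lambda_R)\in\mathcal R$, and in particular if $(\lambda_S,\lambda_R)\in\mathcal R_{inner}$, the network is substable. If also $\delta_S-x_S\ne\delta_R-x_R$, it is stable.*

*Proof.* See Section IV-A. ∎

**Proposition III.2.** *If the network is substable, and in particular if it is stable, then $(\lambda_S,\lambda_R)\in\overline{\mathcal R}$.*

*Proof.* See Section IV-B. ∎

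These results go beyond [1] by closing the gap between the two bounds. They fall short of its literal statements in two places. We do not decide the boundary of $\mathcal R$, where Loynes' theorem is also silent. On the line $\delta_S-x_S=\delta_R-x_R$, we prove only substability. Under the conventions of [3], which uses weak inequalities in the outer bound and identifies stability with substability, both propositions of [1] follow without exception.

## IV. Analysis

We first replace each battery by a counter $C_i\le B_i$ that is easier to work with. Call node $i$ *limited* if $\delta_i<q_i$.

If node $i$ is not limited, mark its initial energy units, mark each harvested unit with probability $q_i/\delta_i$, and spend marked units first. Let $C_i$ be the number of marked units. A state or slot is *exceptional* if such a counter is zero, and *regular* otherwise.

This counter is at least the one obtained by starting from zero and attempting to spend a unit with probability $q_i$ in every slot. The latter is a null recurrent walk. Hence the number of exceptional slots among the first $t$ is $o(t)$, almost surely and in mean, with a bound that does not depend on the initial state.

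For a limited node, let $\Gamma_i$ and $H_i$ be independent, with $H_i$ Bernoulli$(\delta_i)$ and
$$\Pr(\Gamma_i=k)=\gamma_k=(1-r)r^k,\qquad r=\frac{\delta_i(1-q_i)}{q_i(1-\delta_i)}<1.$$

**Lemma IV.1.** *Start each limited node, independently, with $B_i^0=C_i^0+\Gamma_i+H_i$. Its counter can be defined so that the queues, the counters and the batteries of the non-limited nodes form a Markov chain $X^t$. Each counter moves by at most one per slot. Given a regular state, the nodes transmit independently, with probabilities*
$$h_i=\begin{cases}0,&Q_i=0,\\ m_i,&Q_i>0,\ C_i=0,\\ q_i,&Q_i>0,\ C_i>0.\end{cases} \tag{2}$$
*The mean increment of $C_i$ is then $m_i-h_i$, and in the middle case $C_i$ stays at zero.*

*Proof.* For a non-limited node the claims are immediate. For the limited nodes we maintain the following property. Given the history of $X$, we have $B_i=C_i+\Gamma_i+H_i$, where all the $\Gamma_i$ and $H_i$ are independent and have the above laws. Let $T_i$ indicate a transmission.

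If $Q_i=0$ or $C_i>0$, then $T_i$ is independent of $(\Gamma_i,H_i)$. Replace $C_i$ by $C_i-T_i+H_i$ and keep $\Gamma_i$.

If $Q_i>0=C_i$, then $\Pr(B_i=0)=(1-\delta_i)\gamma_0$ and $\Pr(B_i=k+1)=\gamma_k\delta_i/q_i$. Therefore
$$\Pr(T_i=1,\ B_i-T_i=k)=\delta_i\gamma_k,\qquad \Pr(T_i=0,\ B_i-T_i=k)=(1-\delta_i)\gamma_k.$$
So $T_i$ is Bernoulli$(\delta_i)$ and is independent of $B_i-T_i$, which has law $\gamma$. This is the Burke property. Keep $C_i=0$ and take $B_i-T_i$ as the new $\Gamma_i$.

In both cases, the new $H_i$ is the harvest of the current slot. The queue update uses only $T_S$, $T_R$ and fresh randomness, so the property is preserved. ∎

The event that all initial $\Gamma_i$ and $H_i$ vanish has positive probability. Conditioning on it transfers substability and almost sure statements to any deterministic initial state.

Let $\Delta f$ denote the mean one-step increment of $f(X^t)$ given the current state. Put
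$$\xi_i=h_i-m_i,\qquad \sigma=m_S+m_R-1,$$
$$L_S=\frac{Q_S}{a},\qquad L_R=\frac{Q_R+\theta Q_S}{b},\qquad W_i=(1-m_i)L_i+m_iL_j. \tag{3}$$
In a regular state, $\xi_i\ge0$ whenever $Q_i>0$, and
$$\Delta C_i=-\xi_i,\qquad \Delta L_i=x_i-h_i(1-h_j). \tag{4}$$
Substituting $h_i=m_i+\xi_i$ gives the identity behind both propositions:
$$\boxed{\ \Delta W_i=-g_i+\xi_i(\xi_j+\sigma).\ } \tag{5}$$

We also use the Azuma–Hoeffding inequality. A supermartingale with increments bounded by $c$ gains $y>0$ or more in $n$ steps with probability at most $\exp(-y^2/(2nc^2))$. In particular, a martingale with bounded increments is almost surely $o(t)$.

### A. Sufficient Conditions

Assume $(\lambda_S,\lambda_R)\in\mathcal R$.

**Lemma IV.2.** *There are constants $K,\epsilon>0$, a function $\Phi$ with bounded increments, and a set $\mathcal G$ of states with the following properties. Almost surely, $X^t\in\mathcal G$ for all large $t$. In every state,*
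$$|Q|/K\le\Phi\le K\big(|Q|+\min(C_S,C_R)\big). \tag{6}$$
*In every regular state of $\mathcal G$ with $|Q|>K$, we have $\Delta\Phi\le-\epsilon$.*

*Proof.* The drift of a minimum is at most the drift of a term that attains it. Let $d_i=q_i-m_i$ and $M=\min(d_RC_S,\,d_SC_R)$. In regular states with $Q\neq0$,
$$\Delta M\le-\xi_S\xi_R. \tag{7}$$
To see this, suppose $Q_i>0$. If $C_i=0$, then $M$ stays at zero and $\xi_i=0$. Otherwise $\xi_i=d_i$, and the two terms have drifts $-\xi_id_j$ and $-\xi_i\xi_j$, where $\xi_j\le d_j$. Thus $M$ cancels the product term in (5).

*Case $\sigma\ge0$.* Let $V_i=W_i+\sigma C_i$, so that $\Delta V_i=-g_i+\xi_S\xi_R$, and take
$$\Phi=M+\min(V_S,V_R).$$
Let $\mathcal G$ consist of the states where this minimum is attained by an index with the largest $g_i$. By (7), $\Delta\Phi\le-\max(g_S,g_R)<0$ in the regular states of $\mathcal G$ with $Q\ne0$. If $g_S=g_R$, every state is in $\mathcal G$. Otherwise $(V_S-V_R)/t\to g_R-g_S\neq0$ almost surely, so the chain eventually stays in $\mathcal G$.

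*Case $\sigma<0$.* By (1), $(1-m_i)g_j=m_jg_i-\sigma e_j$. Hence $g=\min(g_S,g_R)$ is positive on $\mathcal R$. With $\ell=-\sigma/m_S>0$ we have $W_R+\ell L_S=(1+\ell)W_S$. So (5) and (7) give
$$\Delta(M+W_R)\le-g_R+\sigma\xi_R\le-g\qquad\text{if }Q_R>0,$$
$$\Delta(M+W_R+\ell L_S)\le-(1+\ell)g_S-\ell\xi_S(1-h_R)\le-g\qquad\text{if }Q_S>0.$$
Let $\mathcal G$ contain all states, and take
$$\Phi=M+W_R+J,\qquad J=\sqrt{(\ell L_S)^2+(gQ_R/4)^2}.$$
Put $w=\ell L_S/J\in[0,1]$. Since $\Delta Q_R\le2$, Taylor's formula gives
$$\Delta\Phi\le(1-w)\,\Delta(M+W_R)+w\,\Delta(M+W_R+\ell L_S)+g/2+O(1/|Q|).$$
Here $w<1$ implies $Q_R>0$, and $w>0$ implies $Q_S>0$. Hence $\Delta\Phi\le-g/2+O(1/|Q|)$.

In both cases, (6) and the bound on the increments follow from the definition of $\Phi$. ∎

**Substability.** The function $\Phi$ can grow while the queues are short and both counters fill. During such periods the queues move as $Q^\infty$, and we use this to control the return times.

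Let $F=\{|Q|\le K\}$, and let $F_0$ be the possibly empty set of states in $F$ that are positive recurrent for $Q^\infty$. Call a slot *bad* if it is exceptional or if $Q\in F\setminus F_0$. For a large integer $N$, set
$$\mathcal U=\{Q\in F_0\}\cup\{\Phi\le K(K+2N)\},\qquad \tau=\min\{t\ge1: X^t\in\mathcal U\text{ or }X^t\notin\mathcal G\}.$$
By (6), $|Q|$ is at most a constant $K'$ on $\mathcal U$.

Outside $\mathcal U$, either $|Q|>K+N$ or $\min(C_S,C_R)>N$. For the next $N$ slots, the queues therefore either avoid $F$ or move as $Q^\infty$. The expected number of visits of $Q^\infty$ to the finite set $F\setminus F_0$ in $N$ steps is $o(N)$, uniformly in its starting point. So the expected number of bad slots among these $N$ is uniformly $o(N)$.

Let $Y_t=\Phi(X^{t\wedge\tau})+\epsilon(t\wedge\tau)$. For $t\ge1$, its drift is bounded and can be positive only in bad slots. Fix $N$ so large that its $N$-step drift is at most $\epsilon N/2$. Then $Y_t-\epsilon t/2$, sampled at $t=1,1+N,1+2N,\dots$, is a supermartingale with bounded increments. It is at least $\epsilon t/2$ when $\tau>t$. By Azuma–Hoeffding, there is $c>0$ such that
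$$\Pr(\tau>n)\le c^{-1}e^{-cn}\qquad\text{whenever }\Phi(X^0)\le\epsilon n/4. \tag{8}$$

We claim that
$$u_n=\sup_{z\in\mathcal U}\Pr(\tau>n\mid X^0=z)\quad\text{satisfies}\quad\sum_nu_n<\infty. \tag{9}$$
Initial states with $\Phi\le K(K+2N)$ are covered by (8), so suppose $Q^0\in F_0$. Up to the first time $\zeta$ at which a counter is zero, the queues agree with a copy of $Q^\infty$. The return time $\rho$ of this copy to $Q^0$ has finite mean. By (6), we can fix $\beta\in(0,1/2)$ so that, for large $n$, $\zeta\le\beta n$ implies $\Phi(X^\zeta)\le\epsilon n/8$. Apply (8) at time $\zeta$, with $n/2$ in place of $n$, to get
$$\Pr(\tau>n)\le\Pr(\rho>\beta n)+c^{-1}e^{-cn/2}.$$
This bound is summable and $F_0$ is finite, which proves (9).

By (8) and Lemma IV.2, there is an almost surely finite time $t_0$ at which the chain is in $\mathcal U$ and after which it stays in $\mathcal G$. Since $|Q|$ grows by at most two per slot, a union bound over the last visit to $\mathcal U$ gives
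$$\Pr(|Q^t|>K'+2n)\le\Pr(t_0>t)+\sum_{k>n}u_k.$$
Letting $t\to\infty$ and then $n\to\infty$ proves substability.

Moreover, $\sum_tu_{\lceil\eta t\rceil}<\infty$ for every $\eta>0$. By Borel–Cantelli, the gap after a visit to $\mathcal U$ at time $t$ is $o(t)$. Hence $Q^t/t\to0$ almost surely.

**Existence of the limit.** We return to the original chain $(Q,B)$ and assume $\delta_i-x_i>\delta_j-x_j$. If $\lambda_S=\lambda_R=0$, then $Q_S$ and $|Q|$ are nonincreasing and converge, so we exclude this case.

The drift of $B_i-L_i$ is $\delta_i-x_i$ minus the probability of a collision, and likewise for $j$. Thus $(B_i-L_i)-(B_j-L_j)$ has constant positive drift. As $Q^t/t\to0$, it follows that $B_i^t\to\infty$ almost surely. With probability tending to one as $s\to\infty$, the process $(Q^t,B_j^t)_{t\ge s}$ therefore agrees with a copy of the chain in which node $i$ has unlimited energy.

In that chain and in $Q^\infty$, every recurrent class contains a state with $Q=0$. Indeed, $\lambda_S,\lambda_R<1$ on $\mathcal R$ and $m_j<1$. So, when $Q\ne0$, a path without packet arrivals can lead to a successful transmission, which lowers $2Q_S+Q_R$. The only exception is $Q^\infty$ with $q_S=q_R=1$ and both queues nonempty, and such states are transient.

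A recurrent state with $Q=0$ has a self-loop, given by a slot in which nothing arrives. (If $\delta_j=1$, the chain $(Q,B_j)$ has no such recurrent state, since $B_j$ increases there and never decreases.) All recurrent classes are thus aperiodic, and $Q^\infty$ has at most one. Consequently the limits in
$$\nu(z)=\sum_k\lim_{t\to\infty}\Pr(Q^t=z,\ B_j^t=k)$$
exist. Put $\mu_t(z)=\Pr(Q^t=z)-\nu(z)$. Then
$$\lim_{k\to\infty}\limsup_{t\to\infty}\big|\mu_t(z)-\Pr\big(Q^t=z,\ \min(B_S^t,B_R^t)>k\big)\big|=0.$$
Batteries move by at most one per slot. Hence $\mu_{t+n}-\mu_tP^n\to0$ pointwise for each $n$, where $P$ is the transition matrix of $Q^\infty$.

By substability, the limit points of $(\mu_t)$ form a tight family of nonnegative measures of mass $1-|\nu|$. For every $n$, each limit point $\mu$ equals $\mu'P^n$ for some limit point $\mu'$. Also $\lim_nP^n(z',z)\le\pi(z)$, where $\pi$ is the stationary law of $Q^\infty$, or zero if there is none. It follows that $\mu\le(1-|\nu|)\pi$, and comparing masses gives equality. The limit point is unique, so $Q^t$ converges in distribution. This proves Proposition III.1.

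### B. Necessary Conditions

Assume $(\lambda_S,\lambda_R)\notin\overline{\mathcal R}$. There is a node $i$ such that $g_i<0$, and such that $\Delta Q_i$ is at least a positive constant whenever $h_i=m_i$ and $h_j\ge m_j$:

- If $e_S<0$, take $i=S$. Outside $\overline{\mathcal R}_1$ we have $g_S<0$ or $e_R<0$, and the latter also gives $g_S<0$. By (4), $\Delta L_S\ge-e_S>0$.
- If $e_S\ge0$, take $i=R$. Outside $\overline{\mathcal R}_2$ we have $g_R<0$, and hence $e_R<0$. By (4), $\Delta L_R\ge-e_R>0$ and $\Delta L_S\le0$, and $Q_R=bL_R-\theta aL_S$.

Start from $Q_i=k$, $Q_j=0$ and $C_i=0$. Until $Q_i$ empties, Lemma IV.1 gives $\xi_i=0$ in every regular slot. In these slots, (5) reads $\Delta W_i=-g_i>0$.

Let $t$ be no later than the first time $Q_i$ empties, and let $s\le t$ be the last time with $Q_j^s=0$. On $\{Q_j=0\}$, the queue $Q_i$ is a fixed positive multiple of $W_i$. Using the drift of $W_i$ up to time $s$ and the drift of $Q_i$ afterwards, we obtain
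$$Q_i^t\ge k+\epsilon t-E_t$$
for a constant $\epsilon>0$. Here $E_t$ is a constant times the sum of three terms: 1, the number of exceptional slots before $t$, and the largest absolute value up to time $t$ of the martingale parts of $W_i$ and $Q_i$.

By Azuma–Hoeffding and the bound on exceptional slots, there is $A$, independent of $k$, such that with probability at least $1/2$ we have $E_t\le A+\epsilon t/2$ for all $t$. Take $k>A$. On this event $Q_i$ never empties and tends to infinity.

The initial batteries in Lemma IV.1 are a mixture of deterministic values, so divergence has positive probability for one of these values. The network is not substable, which proves Proposition III.2.

If all the model's probabilities lie strictly between 0 and 1, the chain $(Q,B)$ is irreducible. Divergence then has positive probability from every initial state.

## V. Conclusion

Once the batteries are replaced by counters, each node transmits with one of three probabilities, and both stability bounds are governed by identity (5). For $0<\min(\delta_i,q_i)<1$, the stability region agrees with the outer bound of [1], except possibly on its boundary and on one line. It remains to decide the boundary and to show that the queues, which are bounded in probability on that line inside $\mathcal R$, also converge there.

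## References

[1] N. Pappas, M. Kountouris, J. Jeon, A. Ephremides, and A. Traganitis, "Network-level cooperation in energy harvesting wireless networks," *Proc. IEEE GlobalSIP*, 2013, pp. 383–386. arXiv:1309.1585.

[2] N. Pappas, M. Kountouris, J. Jeon, A. Ephremides, and A. Traganitis, "Effect of energy harvesting on stable throughput in cooperative relay systems," *J. Commun. Netw.*, 2016. arXiv:1502.01134.

[3] J. Jeon and A. Ephremides, "On the stability of random multiple access with stochastic energy harvesting," *IEEE J. Sel. Areas Commun.*, vol. 33, no. 3, 2015. arXiv:1112.5995.

[4] B. S. Tsybakov and V. A. Mikhailov, "Ergodicity of a slotted ALOHA system," *Probl. Inf. Transm.*, vol. 15, no. 4, pp. 301–312, 1979.

[5] R. Rao and A. Ephremides, "On the stability of interacting queues in a multiple-access system," *IEEE Trans. Inf. Theory*, vol. 34, no. 5, pp. 918–930, 1988.

[6] J. Hsu and P. J. Burke, "Behavior of tandem buffers with geometric input and Markovian output," *IEEE Trans. Commun.*, vol. 24, pp. 358–361, 1976.

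[7] L. C. G. Rogers and J. W. Pitman, "Markov functions," *Ann. Probab.*, vol. 9, pp. 573–582, 1981.

[8] G. Fayolle, V. A. Malyshev, and M. V. Menshikov, *Topics in the Constructive Theory of Countable Markov Chains*. Cambridge University Press, 1995.

[9] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, vol. 14, pp. 502–525, 1982.
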